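# Harmonics of Repulsion: The Ginibre Process is Universally Optimal among Stationary Determinantal Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a stationary determinantal point process has the least energy for all completely monotone interactions at once. In the plane, among all such processes with Hermitian kernel and given intensity, the Ginibre process is the unique minimizer for Gaussian, Riesz and logarithmic interactions. Earlier optimality results covered only translation-invariant kernels, a class that excludes the Ginibre process. On the line, the minimizer is the sine process. In dimension three and above there is no universal minimizer, unless rotation invariance is imposed, in which case it is the Fermi process. The proof rests on a structure theorem: if the law of a determinantal process is invariant under a connected transitive group, then its features form an orbit of a projective unitary representation. It also follows that number variance of surface order is possible only in even dimension.

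**Keywords:** Determinantal point processes, harmonic analysis, projective representations, universal optimality

## 1. Introduction and Related Work

Eigenvalues of many random matrices, positions of free fermions, and diverse samples in machine learning share a feature: their points repel each other, with correlations given by the principal minors of a kernel (Soshnikov, 2000). These *determinantal* processes are among the few tractable models of repulsion. Their repulsion is limited, however, and this raises a basic extremal problem. At a given intensity, which stationary determinantal process repels the most?

The problem has been studied in both mathematical physics and statistics. Borodin and Serfaty (2013) minimized the logarithmic energy on the line and in the plane. Lavancier et al. (2015) and Biscio and Lavancier (2016) looked for the most repulsive model in terms of pair correlations. These works arrive at the same kernel, the Fourier transform of a ball. Beltrán et al. (2016) and Møller et al. (2018) treated related questions on spheres. All of them assume that the *kernel* is invariant, which is stronger than invariance of the *law*. For example, the Ginibre process, which describes eigenvalues of large complex Gaussian matrices, is stationary but has no translation-invariant Hermitian kernel. To our knowledge, the problem over all stationary laws has remained open.

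A first obstacle is that the competitors had not been classified. Invariant processes can be built from group representations (Abreu et al., 2017; Björklund and Byléhn, 2025), and a converse is known for holomorphic kernels (Krishnapur, 2006; see also Fang et al., 2026). In general, a kernel is not determined by its minors, even up to diagonal similarity and transposition (Loewy, 1986).

Our approach comes from the theory of neural networks. Marchetti, Hillar, Kragic and Sanborn (2024) consider models whose weights are determined by the function they compute, up to unitary operators. If that function is invariant, each group element acts on the weights by such an operator. These operators form a representation, so the weights are harmonics. We apply this argument with the features of a kernel as weights and the law of the process as the function. The required uniqueness fails here, but it holds along connected families, which suffices. The classification turns the extremal problem into an operator inequality, which we prove with the help of a rearrangement theorem of De Palma et al. (2016).

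### 1.1 Overview of Results

Throughout, kernels are Hermitian. Following Cohn and Kumar (2007), a process is *universally optimal* in a class if it minimizes the energy for every completely monotone function of squared distance.

**Informal Theorem 1 (Theorem 13 and Corollary 15).** *A universally optimal stationary determinantal process on $\mathbb R^d$ exists exactly when $d\le2$. It is the sine process for $d=1$ and the Ginibre process for $d=2$. For $d\geq3$, the Fermi process is universally optimal among those that are also rotation-invariant.*

Thus, in the plane, removing the assumption on the kernel changes the answer. The reduction behind this result holds on other homogeneous spaces as well.

**Informal Theorem 2 (Theorem 6 and Corollary 7).** *If the law of a determinantal process is invariant under a connected transitive group, then its features are an orbit of a projective unitary representation. On $\mathbb R^d$, its kernel is a convolution twisted by an alternating form.*

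No continuity, decay or non-vanishing of the kernel is assumed. Alternating forms are degenerate in odd dimension, and Theorem 11 deduces that the number variance in large balls then exceeds the surface area by at least a logarithmic factor. In this sense, the Ginibre process has no analogue in $\mathbb R^3$.

## 2. Mathematical Background

Hilbert spaces are complex and separable, and scalar products are antilinear in the first variable.

### 2.1 Determinantal Processes

Let $\mathcal X$ be a manifold with a Radon measure $dx$.

**Definition 3.** A *feature map* is a measurable map $W$ from $\mathcal X$ to a Hilbert space $V$, with $\|W\|^2$ locally integrable, such that
$$\int|\langle W(x),v\rangle|^2\,dx\le\|v\|^2\qquad\text{for all }v\in V.\tag{1}$$
Its *kernel* is $K(x,y)=\langle W(x),W(y)\rangle$. Its *determinantal process* is the point process with correlation functions $\rho_n(x_1,\dots,x_n)=\det(K(x_i,x_j))_{i,j}$.

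Condition (1) says that $0\le K\le I$ on $L^2(\mathcal X)$. By the Macchi–Soshnikov theorem, the process exists and is unique in law, and every determinantal process with a Hermitian, locally trace-class kernel arises in this way (Soshnikov, 2000). We exclude the empty process. Multiplying $W$ by a measurable function of modulus one does not change the law.

On $\mathbb R^d$, a process is *stationary* if its law is invariant under translations. It is *motion-invariant* if its law is also invariant under $\mathrm{SO}(d)$.

### 2.2 Projective Representations

**Definition 4.** A *projective representation* of a Lie group $G$ is a family of unitary operators $U_g$ with $U_gU_h\in\mathrm U(1)\,U_{gh}$, whose phases can be chosen so that $g\mapsto U_g$ is strongly continuous near the identity.

We use two results of Bargmann (1954). If $G$ is simply connected and semisimple, the phases can be chosen so that $U$ is a strongly continuous unitary representation. If $G=\mathbb R^d$, they can be chosen so that $U$ is strongly continuous and
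$$U_xU_y=e^{iB(x,y)}U_{x+y}\tag{2}$$
for a real alternating bilinear form $B$.

### 2.3 Harmonic Analysis on Phase Space

Let $\mathcal F$ have orthonormal basis $e_0,e_1,\dots$, and let $ae_j=\sqrt j\,e_{j-1}$. The *Weyl operators* $D(\alpha)=\exp(\alpha a^\dagger-\bar\alpha a)$, for $\alpha\in\mathbb C$, satisfy
$$D(\alpha)D(\beta)=e^{i\,\mathrm{Im}(\alpha\bar\beta)}D(\alpha+\beta).$$
For $\alpha\in\mathbb C^m$, put $D(\alpha)=\bigotimes_jD(\alpha_j)$. By the Stone–von Neumann theorem, every strongly continuous unitary family with the same relations is unitarily equivalent to $D(\alpha)\otimes I$. For trace-class $A$, the function $\chi_A(\alpha)=\operatorname{tr}(AD(\alpha))$ satisfies the Plancherel identity
$$\pi^{-m}\int|\chi_A(\alpha)|^2\,d\alpha=\operatorname{tr}(A^\dagger A).\tag{3}$$
See Folland (1989). The vectors $D(\zeta)e_0$, whose coordinates are proportional to $\zeta^j/\sqrt{j!}$, are called *coherent*.

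For $0<\eta<1$, the *attenuator* on $\mathcal F$ is the map
$$\Phi_\eta(A)=\sum_{r\ge0}M_rAM_r^\dagger,\qquad M_re_j=\sqrt{\tbinom jr(1-\eta)^r\eta^{j-r}}\;e_{j-r}.$$
It is equivalently characterized by
$$\chi_{\Phi_\eta(A)}(\alpha)=e^{-(1-\eta)|\alpha|^2/2}\,\chi_A(\sqrt\eta\,\alpha).\tag{4}$$

**Theorem 5 (De Palma, Trevisan and Giovannetti, 2016).** *Let $A\ge0$ be trace class on $\mathcal F$, with eigenvalues $\lambda_0\ge\lambda_1\ge\cdots$, and let $A^\downarrow=\sum_j\lambda_je_je_j^\dagger$. For every $r$, the sum of the $r$ largest eigenvalues of $\Phi_\eta(A)$ is at most the corresponding sum for $\Phi_\eta(A^\downarrow)$. In particular, $\operatorname{tr}\Phi_\eta(A)^2\le\operatorname{tr}\Phi_\eta(A^\downarrow)^2$.*

## 3. Theoretical Results

We begin with the structure of invariant processes, and then turn to fluctuations and energy. The proofs are collected in Appendix A.

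Let $G$ be a connected Lie group acting transitively on $\mathcal X$ with compact stabilizers and preserving $dx$. Fix a base point $o\in\mathcal X$.

**Theorem 6.** *Suppose that the determinantal process of $W$ is $G$-invariant. After modifying $W$ on a null set and replacing $V$ by the closed span of its values, there is a projective representation $U$ of $G$ on $V$ such that*
$$W(gx)\in\mathrm U(1)\,U_gW(x)\qquad\text{for all }g\in G,\ x\in\mathcal X.\tag{5}$$

Conversely, (5) makes all correlation functions invariant, so the theorem is a characterization. In Euclidean space it takes an explicit form.

**Corollary 7.** *Every stationary determinantal process on $\mathbb R^d$ of intensity $1$ has a feature map $W(x)=U_xw$, where $U$ satisfies (2) and $\|w\|=1$. Its kernel is*
$$K(x,y)=e^{-iB(x,y)}k(y-x),\qquad k(z)=\langle w,U_zw\rangle,$$
*and $\int|k|^2\le1$. Moreover:*

1. *If $B=0$, then $k(z)=\int\phi(\xi)e^{2\pi i\xi\cdot z}d\xi$, with $0\le\phi\le1$ and $\int\phi=1$.*
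2. *If $B$ is non-degenerate, choose an isometry $\mathbb R^d\simeq\mathbb C^m$ under which $B(z,z')=\pi\sum_jb_j\operatorname{Im}(z_j\bar z_j')$ with $b_j>0$. Then $k(z)=\chi_T(\alpha)$, where $\alpha_j=\sqrt{\pi b_j}\,z_j$ and $T$ is an operator on $\mathcal F^{\otimes m}$ with $\operatorname{tr}T=1$ and $0\le T\le b_1\cdots b_m I$.*
3. *If the process is motion-invariant and $d\neq2$, then $B=0$.*

From now on, Euclidean processes are scaled to intensity $1$ unless stated otherwise. The function $|k(z)|^2=1-\rho_2(0,z)$ depends only on the law.

### 3.1 Examples

**Example 8.** The *Fermi process* has $B=0$, with $\phi$ the indicator of the centered ball of volume $1$ (Torquato et al., 2008). It is motion-invariant, and for $d=1$ it is the sine process.

**Example 9.** The *Ginibre process* on $\mathbb C$ has $W(z)=D(\sqrt\pi z)e_0$. Here $b_1=1$, $T=e_0e_0^\dagger$ and $|k(z)|^2=e^{-\pi|z|^2}$. Its law is invariant under all isometries. Tensor powers of $W$ give stationary processes on $\mathbb C^m$.

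**Example 10.** Consider a rotation-invariant process on the sphere $S^d$, with $d\ge3$. The projective representation from Theorem 6 lifts to a representation of $\mathrm{Spin}(d+1)$. The stabilizer $\mathrm{Spin}(d)$ has no non-trivial characters, so it fixes $W(o)$. We may therefore take $W(go)=U_gW(o)$, and the kernel becomes rotation-invariant. Hence the assumption of an isotropic kernel in Beltrán et al. (2016) and Møller et al. (2018) loses no generality when $d\ge3$.

### 3.2 Fluctuations

The *structure factor* of a stationary process is
$$S(\xi)=1-\int|k(z)|^2e^{2\pi i\xi\cdot z}dz.$$
The number of points in a bounded set $\Lambda$ has variance $\int|\widehat{1_\Lambda}|^2S$. We write $\operatorname{Var}(R)$ for this quantity when $\Lambda$ is a ball of radius $R$.

**Theorem 11.** *In the setting of Corollary 7, let $v\in\mathbb R^d$ satisfy $B(v,\cdot)=0$. Then*
$$S(\xi)\ge|k(v)|\,|\sin(\pi\xi\cdot v)|\qquad\text{for all }\xi.\tag{6}$$
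*If $B$ is degenerate, then $\operatorname{Var}(R)\ge cR^{d-1}\log R$ for some $c>0$ and all large $R$. A stationary determinantal process with $\operatorname{Var}(R)=O(R^{d-1})$ exists exactly when $d$ is even, and a motion-invariant one exactly when $d=2$.*

The logarithmic factor is familiar for translation-invariant kernels, and the Fermi process attains this order (Torquato et al., 2008). Theorem 11 shows that in odd dimension no stationary determinantal law avoids it.

### 3.3 Universal Optimality

**Definition 12.** For a completely monotone $f\colon(0,\infty)\to[0,\infty)$, the *energy* of a stationary process is
$$\mathcal E_f=\int f(|z|^2)\,\rho_2(0,z)\,dz\in[0,\infty].$$
A member of a class of processes is *universally optimal* if it minimizes every $\mathcal E_f$ over that class.

By Bernstein's theorem, $f$ is a positive mixture of the functions $r\mapsto e^{-\pi sr}$. Their energies are $s^{-d/2}-I_s$, where
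$$I_s=\int e^{-\pi s|z|^2}|k(z)|^2dz .$$
Universal optimality therefore amounts to maximizing $I_s$ for all $s>0$.

**Theorem 13.** *Consider determinantal processes of intensity $1$ on $\mathbb R^d$.*

1. *For $d=2$, every stationary process satisfies $I_s\le1/(1+s)$ for all $s>0$. Equality at any one $s$ holds exactly for the Ginibre process.*
2. *For $d\ne2$ and every $s>0$, the Fermi process is the unique maximizer of $I_s$ among motion-invariant processes. For $d=1$, these are all the stationary processes.*
3. *For $d\ge3$, the class of stationary processes has no universally optimal member.*

The planar case rests on the following sharp inequality. Rearrangement compares operators of equal trace. The additional difficulty is that the trace depends on $B$, so different traces have to be compared with each other.

**Proposition 14.** *Let $0\le A\le I$ be an operator on $\mathcal F$ with trace $N\in(0,\infty)$, and let $0<\eta<1$. Then*
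$$\operatorname{tr}\Phi_\eta(A)^2\le\frac{N^2}{\eta N+1-\eta},$$
*with equality exactly when $A$ is the projection onto a coherent vector.*

For long-range interactions, $\mathcal E_f$ is infinite, and one subtracts a uniform background by replacing $\rho_2$ with $\rho_2-1=-|k|^2$. For the logarithm, this gives the functional minimized by Borodin and Serfaty (2013), under the screening condition $\int|k|^2=1$.

**Corollary 15.** *In cases 1 and 2 of Theorem 13, the optimal process is the unique minimizer in its class of:*

- *$\mathcal E_f$, for every non-zero completely monotone $f$ for which its own energy is finite;*
- *the Riesz energy $-\int|z|^{-p}|k(z)|^2dz$, for $0<p<d$;*
- *the logarithmic energy $\int\log|z|\,|k(z)|^2dz$, subject to $\int|k|^2=1$.*

## 4. Conclusions, Limitations, and Future Work

Invariance of a determinantal law under a connected transitive group forces its features to be harmonics of a projective representation. With this description, we settled the existence and uniqueness of universal optima among stationary, and among motion-invariant, determinantal processes in every dimension.

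The results concern Hermitian kernels, and the proofs use positivity throughout. Non-Hermitian kernels are not covered. For $d\ge3$, we also do not identify the stationary minimizer of an individual energy.

Connectedness is needed in Theorem 6. On $\mathbb Z$, take the Hermitian kernel with $K(x,x)=1/2$, $K(x,x+1)=1/8$, $K(x,x+2)=i(-1)^x/8$, and no entries at larger distance. The shift conjugates it, so its law is stationary. Yet $K(x,x+1)K(x+1,x+2)K(x+2,x)$ alternates in sign, which contradicts (5).

Two extensions remain open. One is whether the spherical ensemble is universally optimal among rotation-invariant determinantal processes on $S^2$. The other is whether the Ginibre process is optimal for every decreasing interaction.

## References

- L. D. Abreu, J. M. Pereira, J. L. Romero, S. Torquato. The Weyl–Heisenberg ensemble: hyperuniformity and higher Landau levels. *J. Stat. Mech.*, 2017.
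- Y. Aharonov, D. Falkoff, E. Lerner, H. Pendleton. A quantum characterization of classical radiation. *Ann. Physics*, 1966.
- V. Bargmann. On unitary ray representations of continuous groups. *Ann. of Math.*, 1954.
- C. Beltrán, J. Marzo, J. Ortega-Cerdà. Energy and discrepancy of rotationally invariant determinantal point processes in high dimensional spheres. *J. Complexity*, 2016.
- C. Biscio, F. Lavancier. Quantifying repulsiveness of determinantal point processes. *Bernoulli*, 2016.
- M. Björklund, M. Byléhn. Hyperuniformity and hyperfluctuations of random measures in commutative spaces. arXiv:2503.01567, 2025.
- A. Borodin, S. Serfaty. Renormalized energy concentration in random matrices. *Comm. Math. Phys.*, 2013.
- T.-Y. Chien, S. Waldron. A characterization of projective unitary equivalence of finite frames and applications. *SIAM J. Discrete Math.*, 2016.
- H. Cohn, A. Kumar. Universally optimal distribution of points on spheres. *J. Amer. Math. Soc.*, 2007.
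- G. De Palma, D. Trevisan, V. Giovannetti. Passive states optimize the output of bosonic Gaussian quantum channels. *IEEE Trans. Inform. Theory*, 2016.
- L. Erdős, M. Loss, V. Vougalter. Diamagnetic behavior of sums of Dirichlet eigenvalues. *Ann. Inst. Fourier*, 2000.
- X. Fang, F. Guo, S. Hou, Q. Zhou. Canonical analytic realizations of hyperbolic determinantal processes. arXiv:2609.15506, 2026.
- G. B. Folland. *Harmonic Analysis in Phase Space*. Princeton University Press, 1989.
- M. Krishnapur. *Zeros of Random Analytic Functions*. PhD thesis, UC Berkeley, 2006.
- F. Lavancier, J. Møller, E. Rubak. Determinantal point process models and statistical inference. *J. R. Stat. Soc. B*, 2015.
- E. H. Lieb, M. Loss. *Analysis*, 2nd edition. AMS, 2001.
- R. Loewy. Principal minors and diagonal similarity of matrices. *Linear Algebra Appl.*, 1986.
- G. L. Marchetti, C. Hillar, D. Kragic, S. Sanborn. Harmonics of learning: universal Fourier features emerge in invariant networks. *COLT*, 2024.
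- J. Møller, M. Nielsen, E. Porcu, E. Rubak. Determinantal point process models on the sphere. *Bernoulli*, 2018.
- J. Rising, A. Kulesza, B. Taskar. An efficient algorithm for the symmetric principal minor assignment problem. *Linear Algebra Appl.*, 2015.
- A. Soshnikov. Determinantal random point fields. *Russian Math. Surveys*, 2000.
- S. Torquato, A. Scardicchio, C. E. Zachary. Point processes in arbitrary dimension from fermionic gases, random matrix theory, and number theory. *J. Stat. Mech.*, 2008.

## Appendix A. Proofs of Theoretical Results

### A.1 Proof of Theorem 6

Step 2 uses chordless cycles, as Rising et al. (2015) do for real symmetric matrices. The fact that cyclic products determine vectors up to phases and a unitary operator is known for finite frames (Chien and Waldron, 2016). Step 3 combines it with the argument of Marchetti et al. (2024).

**Step 1: continuity.** For each $g$, invariance of the law gives $\rho_n(gx_1,\dots,gx_n)=\rho_n(x_1,\dots,x_n)$ almost everywhere. By transitivity, $\rho_1=\|W\|^2$ equals a constant $\rho>0$ almost everywhere. Regard $P(x)=W(x)W(x)^\dagger$ as a Hilbert–Schmidt operator. Then
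$$\langle P(x),P(y)\rangle=|K(x,y)|^2=\rho^2-\rho_2(x,y)$$
is invariant almost everywhere.

Put $p(h)=P(ho)$. For $\psi\in L^1(G)$, put $p[\psi]=\int\psi(h)p(h)\,dh$, using left Haar measure. The products $\langle p[\psi],p[\psi']\rangle$ are unchanged by simultaneous left translation. Hence
$$\Theta_g\,p[\psi]=p[\psi(g^{-1}\cdot)]$$
defines a unitary representation on the closure $\mathcal K$ of all the $p[\psi]$. It is strongly continuous, since $p$ is essentially bounded and translation is continuous in $L^1$.

The component of $p$ orthogonal to $\mathcal K$ integrates to zero against every $\psi$, so it vanishes almost everywhere. Testing against $\psi$ again shows that, for each $g$, we have $p(gh)=\Theta_gp(h)$ for almost every $h$. By Fubini's theorem, some $h_0$ satisfies $p(gh_0)=\Theta_gp(h_0)$ for almost every $g$. Thus $p$ has a continuous version.

This version is right-invariant under the stabilizer of $o$, because $p$ is, so it descends to $\mathcal X$. Its values lie in the closed set of positive rank-one operators of trace $\rho$. After changing $W$ on a null set, $P$ is therefore continuous and $\|W\|^2=\rho$ everywhere.

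**Step 2: cyclic products are invariant.** Define
$$\Gamma(x_1,\dots,x_n)=K(x_1,x_2)K(x_2,x_3)\cdots K(x_n,x_1)=\operatorname{tr}\big(P(x_1)\cdots P(x_n)\big).$$
These functions are continuous. Principal minors are polynomials in them, so the minors are continuous and hence invariant at every point. In particular, $|K|$ is invariant.

We prove that $\Gamma$ is invariant by induction on $n$. The cases $n\le2$ are done. For $n\ge3$, we may assume that all factors are non-zero.

- If a point is repeated, $\Gamma$ is a product of two shorter cyclic products.
- If $K(x_i,x_j)\neq0$ for two indices that are not cyclically adjacent, then $|K(x_i,x_j)|^2\,\Gamma$ is a product of two shorter cyclic products.
- Otherwise, the points form a chordless cycle. In the expansion of $\det(K(x_i,x_j))$, the two rotations contribute $2(-1)^{n-1}\operatorname{Re}\Gamma$. Every other non-zero term consists of fixed points and transpositions, and depends only on $|K|$.

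The first two cases follow by induction. In the third, $\operatorname{Re}\Gamma$ and $|\Gamma|$ are invariant, so $g\mapsto\Gamma(gx_1,\dots,gx_n)$ takes at most two values. It is continuous and $G$ is connected, so it is constant.

**Step 3: the representation.** Join $x$ and $y$ by an edge if $K(x,y)\ne0$. The components of this graph are open and $\mathcal X$ is connected, so the graph is connected.

Fix $g$. The ratios $K(gx,gy)/K(x,y)$ on edges have modulus one, and by Step 2 their product along every closed walk is $1$. Let $c(x)$ be their product along a walk from $o$ to $x$. Then
$$K(gx,gy)=\overline{c(x)}\,c(y)\,K(x,y)\qquad\text{for all }x,y.$$
The families $(c(x)W(x))_x$ and $(W(gx))_x$ have the same Gram kernel, and both have dense span in $V$. A unitary operator $U_g$ therefore maps the first to the second. This gives (5), and $U_gP(x)U_g^\dagger=P(gx)$.

A unitary operator commuting with every $P(x)$ has each $W(x)$ as an eigenvector, with equal eigenvalues at adjacent points. It is therefore scalar. Applying this to $U_{gh}^\dagger U_gU_h$ gives $U_gU_h\in\mathrm U(1)U_{gh}$.

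For $g$ near the identity, $P(go)W(o)\neq0$. Choose the phase of $U_g$ so that $U_gW(o)$ is a positive multiple of this vector. Then $g\mapsto U_gW(o)$ is continuous. The identity
$$K(y,x)\,U_gW(y)=P(gy)\,U_gW(x)$$
propagates continuity along edges to every $W(y)$, and by density to all of $V$. ∎

### A.2 Proof of Corollary 7

Apply Theorem 6 to the translations, choose phases as in (2), and put $w=W(0)$. The maps $W(x)$ and $U_xw$ differ by a measurable phase, so we may take $W(x)=U_xw$. The formula for $K$ follows from (2), and $k(-z)=\overline{k(z)}$. Taking $v=w$ in (1) gives $\int|k|^2\le1$.

If $B=0$, then $K$ is a convolution operator between $0$ and $I$, so its Fourier multiplier takes values in $[0,1]$. By Bochner's theorem, the multiplier has integral $k(0)=1$.

If $B$ is non-degenerate, the Stone–von Neumann theorem gives $U_z=D(\alpha)\otimes I$. Take a Schmidt decomposition $w=\sum_i\sqrt{r_i}\,\psi_i\otimes\psi_i'$, and put $T=\sum_ir_i\psi_i\psi_i^\dagger$. Then $k(z)=\chi_T(\alpha)$ and $\operatorname{tr}T=1$. By (1) with $v=\psi_i\otimes\psi_i'$, and by (3),
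$$1\ge r_i\int|\langle\psi_i,D(\alpha)\psi_i\rangle|^2dz=\frac{r_i}{b_1\cdots b_m}.$$

Finally, for small $x,y$ we have
$$\frac{\Gamma(0,x,x+y)}{\Gamma(0,y,x+y)}=e^{-2iB(x,y)}.$$
If the process is motion-invariant, Step 2 above applies to the connected group $\mathbb R^d\rtimes\mathrm{SO}(d)$. Hence $B$ is $\mathrm{SO}(d)$-invariant. For $d\ge3$, any two orthonormal vectors are swapped by a rotation, so $B=0$. For $d=1$, every alternating form vanishes. ∎

### A.3 Proof of Theorem 11

Fix $c\in\mathrm U(1)$ and put $w'=w+cU_vw$. Since $B(v,\cdot)=0$,
$$k'(z):=\langle w',U_zw'\rangle=2k(z)+c\,k(z+v)+\bar c\,k(z-v).$$
The operator with kernel $\overline K$ is at most $I$. Apply this to each coordinate of the function $y\mapsto\psi(y)U_yw'$, where $\psi$ is continuous and compactly supported, and sum over coordinates. The phases cancel, leaving
$$\iint\overline{\psi(x)}\,\psi(y)\,(\bar kk')(y-x)\,dx\,dy\le k'(0)\,\|\psi\|_2^2.$$
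Since $\bar kk'$ is integrable, its Fourier transform is at most $k'(0)$ everywhere. With
$$J(\xi)=\int\overline{k(z)}\,k(z+v)\,e^{2\pi i\xi\cdot z}dz,$$
this reads
$$2(1-S(\xi))+2\operatorname{Re}(cJ(\xi))\le2+2\operatorname{Re}(c\,k(v)).$$
Varying $c$ gives $|J(\xi)-k(v)|\le S(\xi)$. The substitution $z\mapsto-z-v$ shows that $J(-\xi)=e^{2\pi i\xi\cdot v}J(\xi)$. As $S$ is even,
$$|k(v)|\,|1-e^{2\pi i\xi\cdot v}|\le|k(v)-J(-\xi)|+|J(\xi)-k(v)|\le2S(\xi).$$
This proves (6).

If $B$ is degenerate, choose $v\neq0$ in its kernel, small enough that $k(v)\ne0$. Then $S(\xi)\ge2|k(v)||\xi\cdot v|$ for $|\xi|\le\varepsilon:=1/(2|v|)$. For a ball $\Lambda$ of radius $R$,
$$|\widehat{1_\Lambda}(\xi)|^2=R^d|\xi|^{-d}J_{d/2}(2\pi R|\xi|)^2,$$
where $J_{d/2}$ is the Bessel function. Polar coordinates and its standard asymptotics give
$$\operatorname{Var}(R)\ge c'R^{d-1}\int_0^{2\pi\varepsilon R}J_{d/2}(r)^2dr\ge c''R^{d-1}\log R$$
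for large $R$, with $c',c''>0$.

The form $B$ is degenerate when $d$ is odd, and by Corollary 7 also for motion-invariant processes with $d\ne2$. Conversely, the processes of Example 9 satisfy
$$\operatorname{Var}(R)=\int e^{-\pi|z|^2}\,|\Lambda\setminus(\Lambda+z)|\,dz=O(R^{d-1}).\qquad∎$$

### A.4 Proof of Proposition 14

We first establish two scalar inequalities. Let $\nu$ be the law of $2-2\cos\omega$ under the probability measure $(1+\cos\omega)\,d\omega/2\pi$ on $[-\pi,\pi]$. Its moments are the Catalan numbers
$$2\tbinom{2j}{j}-\tfrac12\tbinom{2j+2}{j+1}=C_j,$$
which satisfy $(j+2)C_{j+1}=(4j+2)C_j$. Define
$$u_\ell(t)=\int(1-ty)^\ell d\nu(y),\qquad u_\infty(t)=\int e^{-ty}d\nu(y).$$

**Lemma 16.** *For integers $\ell\ge1$ and $0<\eta<1$, we have $u_\ell(\eta(1-\eta))>1/(1+\ell\eta)$. For $t>0$, we have $u_\infty(t)>1/(1+t)$.*

*Proof.* In the first inequality, the left side is symmetric under $\eta\mapsto1-\eta$ and the right side is decreasing. We may thus assume $\eta\le1/2$. The polynomial $u=u_\ell$ is positive on $[0,1/4]$. Comparing coefficients with the Catalan recursion gives $Lu=0$, where
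$$Lu=t(1-4t)u''+\big(2+(4\ell-6)t\big)u'+2\ell u.$$
View $h=1/(1+\ell\eta)$ as a function of $t=\eta(1-\eta)\in[0,1/4)$. With $\sigma=1-2\eta=\sqrt{1-4t}$,
$$h'=-\frac{\ell h^2}{\sigma},\qquad h''=\frac{2\ell^2h^3}{\sigma^2}-\frac{2\ell h^2}{\sigma^3}.$$
Using $t=\eta\sigma+\eta^2$ and $1-2t=\sigma+2\eta^2$, we obtain
$$Lh=2\ell h^2\left(\ell(th-\eta)-\frac{2(\ell+1)\eta^2}{\sigma}\right)<0\qquad\text{for }0<t<\tfrac14,$$
because $th<\eta$. Put $q=t^2(1-4t)^{-\ell-1/2}$. Then
$$\big(q\,(u'h-uh')\big)'=\frac{-q\,u\,Lh}{t(1-4t)}>0.$$
Since $q(0)=0$, the ratio $u/h$ increases strictly from its value $1$ at $t=0$. By continuity, $u>h$ at $t=1/4$ as well.

Similarly, $u=u_\infty$ is positive and is annihilated by $\tilde Lu=tu''+(2+4t)u'+2u$. For $h=1/(1+t)$ we have $\tilde Lh=-2t^2h^3$. Hence
$$\big(t^2e^{4t}(u'h-uh')\big)'=-te^{4t}u\,\tilde Lh>0,$$
and the same conclusion follows. ∎

We now prove the proposition. Write $F(x)=x/\sqrt{\eta x+1-\eta}$, which is strictly concave on $[0,\infty)$, and let $\|\cdot\|_2$ denote the Hilbert–Schmidt norm. The goal is $\|\Phi_\eta(A)\|_2\le F(N)$.

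**Coordinate projections.** Let $\Pi_n$ be the projection onto $e_0,\dots,e_{n-1}$, for $n\ge1$. Let $Y_i$ count the successes among the first $i$ independent trials of success probability $\eta$, and let $Y_i'$ be an independent copy. The operator $\Phi_\eta(\Pi_n)$ is diagonal, with $j$-th entry
$$\sum_{i<n}\mathbb P(Y_i=j)=\eta^{-1}\,\mathbb P(Y_n>j).$$
Setting $Z_i=Y_i-Y_i'$, we get
$$\|\Phi_\eta(\Pi_n)\|_2^2=\eta^{-2}\,\mathbb E\min(Y_n,Y_n')=\eta^{-2}\left(n\eta-\tfrac12\mathbb E|Z_n|\right).$$
The walk $Z$ has steps $\pm1$ with probability $t=\eta(1-\eta)$ each, and step $0$ otherwise. Write $|Z_n|=Z_n\operatorname{sgn}Z_n$ and expand the first factor into its $n$ exchangeable steps. This gives
$$\mathbb E|Z_n|=nt\,\mathbb E\big[\operatorname{sgn}(Z_{n-1}+1)-\operatorname{sgn}(Z_{n-1}-1)\big]=2nt\,\mathbb P\big(Z_{n-1}\in\{0,1\}\big).$$
One step has characteristic function $1-t(2-2\cos\omega)$, so Fourier inversion identifies the last probability with $u_{n-1}(t)$. By Lemma 16,
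$$\|\Phi_\eta(\Pi_n)\|_2^2=\frac n\eta\big(1-(1-\eta)u_{n-1}(t)\big)\le\frac{n^2}{1+(n-1)\eta}=F(n)^2,\tag{7}$$
with equality for $n=1$ and strict inequality for $n\ge2$.

**General operators.** With the notation of Theorem 5, put $\theta_0=1-\lambda_0$ and $\theta_n=\lambda_{n-1}-\lambda_n$ for $n\ge1$. These form a probability distribution with mean $N$, and $A^\downarrow=\sum_n\theta_n\Pi_n$, where $\Pi_0=0$. Theorem 5, the triangle inequality, (7) and Jensen's inequality give
$$\|\Phi_\eta(A)\|_2\le\sum_n\theta_n\|\Phi_\eta(\Pi_n)\|_2\le\sum_n\theta_nF(n)\le F(N).$$

**Equality.** Strict concavity forces $\theta$ to be concentrated at one integer, and (7) forces that integer to be $1$. Thus $A=\psi\psi^\dagger$ for a unit vector $\psi$, and $\operatorname{tr}\Phi_\eta(A)^2=1$. The rest is a classical characterization of coherent vectors (Aharonov et al., 1966), which we recall.

Since $\Phi_\eta(A)$ is positive with trace $1$, it has rank one. Hence $M_1\psi$ is a multiple of $M_0\psi\neq0$. In coordinates, $\sqrt{j+1}\,\psi_{j+1}=\zeta\psi_j$ for some $\zeta$, so $\psi$ is coherent up to a phase. Conversely, for coherent $\psi$ all the vectors $M_r\psi$ are proportional, and equality holds. ∎

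### A.5 Proof of Theorem 13

Let $\gamma_s(\xi)=s^{-d/2}e^{-\pi|\xi|^2/s}$, and let $I_s^{\mathrm F}$ be the value of $I_s$ for the Fermi process.

**Part 2.** By Corollary 7, $B=0$. This case follows by rearrangement, as in Borodin and Serfaty (2013), and the argument is valid in every dimension. We have $I_s=\langle\phi,\gamma_s*\phi\rangle$. Let $\phi^*$ be the symmetric decreasing rearrangement of $\phi$, and let $\phi_0$ be the indicator of the centered ball of volume $1$. The Riesz rearrangement inequality and two applications of the bathtub principle give
$$I_s\le\langle\phi^*,\gamma_s*\phi^*\rangle\le\langle\phi_0,\gamma_s*\phi^*\rangle\le\langle\phi_0,\gamma_s*\phi_0\rangle=I_s^{\mathrm F}.\tag{8}$$
Both $\gamma_s$ and $\gamma_s*\phi_0$ are strictly radially decreasing. Equality therefore forces $\phi$ to be a translate of $\phi^*$, and $\phi^*=\phi_0$ (Lieb and Loss, 2001, Theorems 3.9 and 1.14). Translating $\phi$ multiplies $k$ by a character, which leaves the law unchanged.

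**Part 1.** Suppose first that $B=0$. With $x=\pi|z|^2$, the planar Fermi process has
$$|k(z)|^2=\frac{J_1(2\sqrt x)^2}{x}=\sum_{j\ge0}\frac{(-1)^jC_{j+1}}{j!\,(j+1)!}\,x^j.$$
We integrate against $e^{-sx}dx$ term by term, which absolute convergence allows. By (8) and Lemma 16,
$$I_s\le I_s^{\mathrm F}=1-u_\infty(1/s)<\frac1{1+s}.$$

Suppose now that $B\neq0$, so that $B$ is non-degenerate. In Corollary 7, put $N=1/b_1$ and $A=NT$. Then $0\le A\le I$, $\operatorname{tr}A=N$ and $\pi|z|^2=N|\alpha|^2$. Set $\eta=1/(1+sN)$. By (3), (4) and Proposition 14,
$$I_s=\frac1{N\pi}\int e^{-sN|\alpha|^2}|\chi_A(\alpha)|^2d\alpha=\frac\eta N\operatorname{tr}\Phi_\eta(A)^2\le\frac{\eta N}{\eta N+1-\eta}=\frac1{1+s}.$$
Equality holds exactly when $b_1=1$ and $T$ is the projection onto some $D(\zeta)e_0$. In that case $k(z)=e^{-\pi|z|^2/2}e^{\alpha\bar\zeta-\bar\alpha\zeta}$. The second factor is a character, so the law is that of the Ginibre process.

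**Part 3.** Let $d\ge3$, and suppose that some stationary process maximizes $I_s$ for all $s$.

*Small $s$ forces $B$ to be non-degenerate.* For $b>0$, take the tensor product of the Ginibre feature map of intensity $b$ on $\mathbb R^2$ with the Fermi feature map of intensity $1/b$ on $\mathbb R^{d-2}$. This defines a stationary process of intensity $1$. A ball $\Lambda\subset\mathbb R^{d-2}$ of volume $1/b$ satisfies
$$b\,|\Lambda\setminus(\Lambda+\xi)|\le Cb^{1/(d-2)}|\xi|,$$
with $C$ depending only on $d$. Comparing with this competitor gives
$$I_s\ge(1+s/b)^{-1}\big(1-C'b^{1/(d-2)}\sqrt s\big).$$
Since $b$ is arbitrary, $1-I_s=o(\sqrt s)$ as $s\to0$. On the other hand, $1-I_s=\int S\gamma_s$. If $B$ were degenerate, (6) would bound this below by a positive multiple of $\sqrt s$ for small $s$. Hence $B$ is non-degenerate, and $d=2m$ with $m\ge2$.

*Large $s$ gives a contradiction.* This step is a strict form of the magnetic Berezin–Li–Yau argument of Erdős et al. (2000). For $z\in\mathbb R^d$, the function $t\mapsto k(tz)$ is the characteristic function of the spectral measure $\mu_z$ of the generator of $t\mapsto U_{tz}$ at $w$. Therefore
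$$\frac{1-|k(tz)|^2}{t^2}=\iint\frac{1-\cos t(\lambda-\lambda')}{t^2}\,d\mu_z(\lambda)\,d\mu_z(\lambda').$$
This is at most the variance of $\mu_z$, and by Fatou's lemma it tends to that variance, finite or not, as $t\to0$. Consequently,
$$\kappa:=\lim_{s\to\infty}s\,(1-s^{d/2}I_s)=\int e^{-\pi|z|^2}\operatorname{var}(\mu_z)\,dz.$$
Optimality implies $\kappa\le\kappa^{\mathrm F}$, the value for the Fermi process. In the variables $t_j=\pi|\xi_j|^2$, for $\xi\in\mathbb C^m$,
$$\kappa^{\mathrm F}=2\pi\int|\xi|^2\phi_0(\xi)\,d\xi=\int_\Delta2(t_1+\dots+t_m)\,dt,$$
where $\Delta=\{t\in\mathbb R_{\ge0}^m:\sum_jt_j\le\tau\}$ is the simplex of volume $1$.

Since $\kappa$ is finite, $w$ lies in the domains of the generators along a basis of directions. By (2), the map $z\mapsto U_zw$ is then differentiable at $0$, so $\operatorname{var}(\mu_z)$ is a quadratic form in $z$. Replacing $w$ by $U_yw$ multiplies $k(z)$ by $e^{2iB(z,y)}$ and conjugates $T$ by a unitary operator. As $B$ is non-degenerate, we may thus assume that all the $\mu_z$ are centered.

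The generators along the two axes of the $j$-th complex coordinate are $-i\sqrt{\pi b_j}\,(a_j^\dagger-a_j)$ and $\sqrt{\pi b_j}\,(a_j^\dagger+a_j)$. Their squares sum to $2\pi b_j(2a_j^\dagger a_j+1)$ as quadratic forms. Let $T_n$, for $n\in\mathbb Z_{\ge0}^m$, be the diagonal entries of $T$. Then
$$\kappa=\sum_nT_n\sum_jb_j(2n_j+1)=\int_{\mathbb R_{\ge0}^m}2(t_1+\dots+t_m)\,\tilde T(t)\,dt,$$
where $\tilde T$ equals $T_n/(b_1\cdots b_m)$ on the box $\prod_j[n_jb_j,(n_j+1)b_j)$.

By Corollary 7, $0\le\tilde T\le1$ and $\int\tilde T=1$. Under these constraints, the last integral is uniquely minimized by $1_\Delta$. For $m\ge2$, the simplex $\Delta$ is not a union of such boxes, even up to null sets. Hence $\kappa>\kappa^{\mathrm F}$, a contradiction. ∎

### A.6 Proof of Corollary 15

By Theorem 13, every other process in the class has strictly smaller $I_s$ for every $s>0$.

For the first claim, write $f(r)=\int e^{-\pi sr}d\mu(s)$ with $\mu$ a positive measure on $[0,\infty)$. Finite energy excludes an atom at $0$. Tonelli's theorem gives $\mathcal E_f=\int(s^{-d/2}-I_s)\,d\mu(s)$, and the claim follows.

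For the second, $\int|z|^{-p}|k|^2$ is finite because $|k|\le1$ and $k\in L^2$. It equals a positive constant times $\int_0^\infty s^{p/2-1}I_s\,ds$.

For the third, use the identity
$$2\log|z|=\int_0^\infty\big(e^{-\pi s}-e^{-\pi s|z|^2}\big)\frac{ds}s.$$
For each $z$, the integrand has the sign of $\log|z|$, and the negative part of $\log|z|\,|k(z)|^2$ is integrable. We may therefore exchange the integrals. When $\int|k|^2=1$, twice the logarithmic energy equals $\int_0^\infty(e^{-\pi s}-I_s)\,ds/s$. This is finite for the Ginibre and Fermi processes, and strictly larger for every other process in the respective class. ∎
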